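# Reoptimizing shortest paths in planar networks: subpolynomial queries in almost-linear space when one node or arc fails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a planar directed graph with $n$ nodes, real arc costs and no negative cycle can be stored in $n^{1+o(1)}$ space so that, for any origin, any destination and any one removed node or arc, the exact shortest path cost is returned in $n^{o(1)}$ time. The preprocessing takes expected polynomial time. Earlier structures use almost quadratic space to reach this speed, or about $\sqrt n$ time in this space.

As a consequence, an implicit new shortest path tree is obtained in $k^2n^{o(1)}+O(k^3)$ time when the origin moves and $k$ arcs change cost without creating a negative cycle. The decreases may occur anywhere. The increases must be confined to one arc, or to the star of one node, all of whose arcs are then counted in $k$.

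**Keywords:** shortest paths, reoptimization, planar graphs, distance oracles.

## 1 Reoptimizing shortest paths in planar networks

Transportation models ask for shortest paths many times on the same network, each time with another origin or with a few modified costs. One way of reusing earlier work is to keep the matrix of all distances [8], which takes quadratic memory. Another is to keep a single tree and repair it. Gallo [10] did so for a change of origin and for the decrease of one cost, Fujishige [9] for decreases on a star, and Pallottino and Scutellà [19] for arbitrary changes. The last paper notes that real perturbations are small and structured, and asks on which instances reoptimization beats recomputation.

Recomputation now takes $m^{1+o(1)}$ randomized time on a graph with $m$ arcs, even with negative real costs [12]. A single change can modify $\Omega(n)$ labels. On sparse networks, therefore, no method that writes down all the new labels can gain a polynomial factor in the worst case. Such a gain requires an implicit tree, from which labels and predecessors are read on demand. The question becomes whether one can approach the speed of the matrix with little more than the memory of the tree. We study it on planar graphs.

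If only the origin changes, the answer is known to be positive. Building on [6, 11], Charalampopoulos, Gawrychowski, Mozes and Weimann [4] obtained exact distances with $n^{1+o(1)}$ space and $n^{o(1)}$ time, and Long and Pettie [16] improved the trade-off. A few cost decreases reduce to a few such queries.

An increase is harder, because one must find the best path that avoids a given arc or node. The exact bounds for one failure are the following, where $\tilde O$ hides powers of $\log n$.

| Setting | Space | Query time |
|---|---|---|
| General graphs [2, 7] | $\tilde O(n^2)$ | $O(1)$ |
| Planar, origin fixed in advance [1] | $\tilde O(n)$ | $\tilde O(1)$ |
| Planar, any origin, $1\le q\le\sqrt n$ [5] | $n^{2+o(1)}/q^2$ | $\tilde O(q)$ |
| **Planar, any origin (this paper)** | $n^{1+o(1)}$ | $n^{o(1)}$ |
| **Planar, any origin, fixed $\varepsilon>0$ (this paper)** | $O(n^{1+\varepsilon})$ | $(\log n)^{O(1/\varepsilon)}$ |

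The closest earlier work is that of Charalampopoulos, Mozes and Tebeka [5], which also treats several failures. To our knowledge, with a free origin and one failure, almost-linear space and subpolynomial time were previously available only for reachability [13] and for approximate distances [3]. Our bounds are optimal up to $n^{o(1)}$ factors in both space and query time. We do not treat increases spread over several stars, and we do not optimize the preprocessing.

Several ingredients are known. Lemmas 1 and 2 are variants of the decompositions in [14] and of the point location method in [4, 11], proved here in the form we need. Classifying a detour by the distinguished nodes that it bypasses comes from [2, 7], and heavy paths come from [20]. The main new step finds where a path first leaves the neighbourhood of its origin when a distant node fails. It uses space nearly linear in the boundary of that neighbourhood, however many nodes might fail.

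Section 2 states the problem and fixes the conventions. Section 3 develops the algorithm and proves the two theorems. Section 4 discusses what remains open.

## 2 The problem

Let $G=(N,A)$ be a planar directed graph with $n\ge4$ nodes, no loops or parallel arcs, real costs $c_{ij}$ and no negative cycle. The *star* of a node is the set of arcs entering or leaving it. Space is measured in words, each holding a real number or $O(\log n)$ bits. Real numbers are only added, subtracted and compared.

After preprocessing $G$, we want to answer *queries* $(s,t,f)$, with $f\notin\{s,t\}$, asking for a shortest path from $s$ to $t$ in $G-f$. The failure of an arc reduces to that of a node by subdividing every arc in advance. Theorem 2 will derive the reoptimization of a tree from these queries.

We normalize the input in three steps.

- Replace the costs by reduced costs with respect to a feasible potential, so that they are non-negative.
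- Extend the underlying undirected graph to a plane triangulation, and give each edge both of its arcs. Each added arc costs more than all the original arcs together, so the cost of a path shows whether it uses one. Now every $G-f$ is strongly connected.
- Give arc $(i,j)$ the *length* $(c_{ij},1,\theta_{ij})$, where the tags $\theta_{ij}$ are independent and uniform in $\{1,\dots,\Theta\}$. Lengths are added componentwise and compared lexicographically. They are positive, and the length of a path includes its number of arcs.

We need unique shortest paths in $G$, in every $G-f$, and in the penalized regions of section 3.2. These are polynomially many graphs, and they do not depend on the tags. By the isolation lemma [18], a nonempty family of arc sets has a unique member of minimum total tag with probability at least $1-|A|/\Theta$. A polynomial $\Theta$ therefore suffices. We check uniqueness during the preprocessing and draw again if it fails.

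Write $P(s,t)$ and $d(s,t)$ for the shortest path in $G$ and its length. Write $P_f(s,t)$ and $d_f(s,t)$ for those in $G-f$, and call $P_f(s,t)$ a *replacement path*. The subpath of $Q$ from $a$ to $b$ is $Q[a,b]$. Uniqueness has two immediate consequences.

**Observation 1:** If $P(a,b)$ avoids $f$, then $P_f(a,b)=P(a,b)$. If $P_f(a,b)$ avoids $g$ and $P_g(a,b)$ avoids $f$, then these two paths coincide.

**Observation 2:** If $f$ lies on $P(s,t)$, then $P_f(s,t)$ consists of a prefix of $P(s,t)$ ending before $f$, a *detour* with no intermediate node on $P(s,t)$, and a suffix of $P(s,t)$ starting after $f$.

We use two separator theorems, both constructive in polynomial time.

- *Miller* [17]. Consider a 2-connected plane graph with $\nu$ nodes and faces of bounded size. Give the faces non-negative weights, none exceeding $2/3$ of the total. Then some simple cycle with $O(\sqrt\nu)$ edges has at most $2/3$ of the weight on each side.
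- *Lipton and Tarjan* [15, proof of Lemma 2]. Consider a plane triangulation, a spanning tree and a node set $Y$. Then the fundamental cycle of some non-tree edge has at most $2|Y|/3$ nodes of $Y$ strictly on each side.

The *canonical intervals* of a list are those of a balanced binary tree built on it. Each item lies in $O(\log n)$ of them, and each interval of the list is a disjoint union of $O(\log n)$ of them.

## 3 The reoptimization approach

Fix an integer $L$ with $1\le L\le\log_2 n$. An operation is *fast* if it takes $(\log n)^{O(L)}$ time. A path is *accessible* if its length and, for any $j$, its $j$-th arc can be computed fast. Every structure below is built both for $G$ and for its reverse.

We first decompose the graph into nested pieces and handle paths that do not depend on the failure. Then we answer the queries whose ends lie on the separators surrounding $f$. Finally, we show how to move arbitrary ends onto those separators.

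### 3.1 The decomposition

A set $D$ of triangles (faces of $G$) is *connected* if it is connected through shared edges. We also write $D$ for the subgraph formed by the nodes and arcs of its triangles. Its *boundary* $\partial D$ consists of its nodes that also lie in a triangle outside $D$. Its other nodes are *inner*. If $b(D)$ is the number of edges with exactly one triangle in $D$, then $|\partial D|\le b(D)$.

All the arcs at an inner node belong to $D$. So, given a partition of the triangles, a path whose intermediate nodes are inner to their classes lies within a single class.

**Lemma 1:** There are nested partitions of the triangles into connected *pieces*, with levels $0,\dots,L$, such that:

1. the pieces of level 0 are single triangles, and level $L$ has one piece;
2. each piece has at most $B=n^{O(1/L)}$ children at the level below;
3. the complement of a piece has $O(\log n)$ connected components;
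4. at each level, $\sum_R b(R)^2=O(n)$.

*Proof:* Take a connected set of $\nu\ge2$ triangles with weights in $\{0,1,2,3\}$ and total weight $\sigma$. We claim that it splits into two nonempty connected sets, each of weight at most $\max\{3\sigma/4,12\}$, that share $O(\sqrt\nu)$ edges.

Its dual graph $F$ is connected and has degree at most 3. If $\sigma\le12$, cut off a leaf of a spanning tree of $F$. Otherwise take a weighted centroid $C$ of the tree of 2-edge-connected components of $F$. Each component of $F-C$ hangs from $C$ by a bridge and weighs at most $\sigma/2$. If one of them weighs at least $\sigma/4$, cut its bridge.

If none does, $C$ is not a single vertex, since $3+3\sigma/4<\sigma$. By the degree bound, $C$ is then 2-connected, and each of its vertices carries at most one hanging component. Add the weight of that component to the vertex, which then weighs less than $\sigma/2$. Apply Miller's theorem to the plane dual of $C$, with its edges subdivided. A simple cycle in that graph is a cut of $C$ with two connected sides. This proves the claim.

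Starting from all the triangles, split recursively, and copy single triangles unchanged. At even depths give each triangle weight 1. At odd depths give it the number of its edges that are counted in $b$. Only single triangles remain after $O(\log n)$ steps. Each split adds at most one component to the complement, which gives item 3.

Let $\beta_j$ be the Euclidean norm of the values $b(R)$ at depth $j$. A split divides $b$ into $b_1+b_2$ and adds $O(\sqrt\nu)$ to both terms. The sizes $\nu$ at one depth sum to $O(n)$, so $\beta_{j+1}\le\beta_j+O(\sqrt n)$. At odd depths, $b_1^2+b_2^2\le\frac34b^2+O(1)$, so $\beta_{j+1}\le\frac{\sqrt3}{2}\beta_j+O(\sqrt n)$. Hence $\beta_j=O(\sqrt n)$ for all $j$. Pad the depth to a multiple of $L$, and retain $L+1$ equally spaced depths. □

The *portals* $X(R)$ of a piece $R$ are the boundary nodes of its children. For level 0 they are its three nodes. Thus $\partial R\subseteq X(R)$. Let $\xi(R)$ be the sum of $b$ over the children of $R$, or 3 at level 0. Then $|X(R)|\le\xi(R)$, and by the Cauchy–Schwarz inequality

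$$\sum_R\xi(R)^2=\tilde O(Bn).\tag{1}$$

For each node $v$ fix a triangle $R_0(v)$ containing it, and let $R_i(v)$ be the ancestor of that triangle at level $i$.

### 3.2 Paths that do not depend on the failure

The components of the complement of a piece $R$ are its *outer regions*. Their boundaries lie in $\partial R$. We use three kinds of *regions*, each with a rank and a partition into *parts* of smaller rank.

- A piece of level $i$ has rank $i$. Its parts are its children, if it has any.
- An outer region of a piece $S$ of level $i$ has rank $2L-i$. Its parts are the siblings of $S$, and the outer regions of the parent of $S$, that it contains.
- For each triangle, the whole graph, partitioned into that triangle and its outer region, has rank $2L+1$.

The portals $X(D)$ of a region of positive rank are the boundary nodes of its parts. They include $\partial D$, and they are contained in $X(R)$ for some piece $R$.

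The complement of every region has $O(\log n)$ components. For a piece this is Lemma 1, and the complement of an outer region is connected. Each such component lies in one face of the subgraph $D$, so $\partial D$ lies on $O(\log n)$ faces of $D$.

Inside $D$, add a *penalty* $M$, larger than the sum of all lengths, to every arc entering $\partial D$. Write $P^D(x,t)$ and $d^D(x,t)$ for the resulting shortest paths and lengths. So $P^D(x,t)$ has no intermediate node in $\partial D$ whenever this is possible.

A *row* on $D$ is a set of *sites* $x\in\partial D$ with weights $w(x)$. To *evaluate* it at $t\in D$ is to find a site minimizing $w(x)+d^D(x,t)$.

**Lemma 2:** With $\tilde O(B^2n)$ space, $P^D(x,t)$ is accessible for every region $D$, every $x\in X(D)$ and every $t\in D$. In particular, every $P(s,t)$ is accessible. Moreover, any row with $q$ sites can be stored in $O(q)$ further space and evaluated fast.

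*Proof:* We use induction on the rank. Paths in a triangle are stored explicitly.

*Rows.* Assume that paths in $D$ from $\partial D$ are accessible. Treat separately the sites on each of the $O(\log n)$ faces, and break ties by a fixed order of the sites. Put a new node $\rho$ in the face and join it to the sites. The paths $P^D(x,v)$ from the best site $x$ of each node $v$ form a spanning tree rooted at $\rho$. Discard the sites that are not best for themselves, since they are best for no node. If at most three sites remain, try them all.

Otherwise triangulate, and take a fundamental cycle that is balanced for the sites. It passes through $\rho$, since otherwise $\rho$ and all sites but one would be on the same side. So it consists of one or two tree paths from $\rho$, through sites $x$ and $x'$, and a closing edge. Store the ends of these paths, the positions of the added cycle edges in the cyclic orders at their ends, and the two sides' sites as two new rows, recursively.

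Given $t$, suppose that $x$ is better than $x'$ for $t$. Then $P^D(x,t)$ avoids the tree path through $x'$, on which $x'$ is better. It meets the tree path through $x$ in a common prefix. Binary search finds the end of this prefix. If that node is $t$, then $x$ is the best site. Otherwise the cyclic order of the arcs at that node gives the side of $t$. A best site other than $x,x'$ lies on this side, because its tree path to $t$ avoids the cycle. We recurse on this side and compare the result with $x$. An evaluation thus takes $O(\log^3n)$ path accesses.

*Paths.* For each $x\in X(D)$, store the tree that the paths $P^D(x,\cdot)$ induce on $X(D)$, with lengths and with pointers for ancestor search. Each edge of this tree is a path within one part $D'$, and we record $D'$. It is the path $P^{D'}$ between its ends, because penalties in $D'$ are at least those in $D$, and on this path they differ at most on the arc entering its last node. Also store, for each part $D'$, the row on $D'$ with weights $d^D(x,z)$, $z\in\partial D'$.

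If $t$ is a portal, an ancestor search reduces an access to one in a part. Otherwise $t$ is inner to one part $D'$, and

$$d^D(x,t)=\min_{z\in\partial D'}\{d^D(x,z)+d^{D'}(z,t)\}.$$

Indeed, each term is at least the length in $D$ of a walk from $x$ to $t$, and the last portal on $P^D(x,t)$ gives equality. So one row evaluation splits the path into two accessible paths. To find $D'$, we climb from $R_0(t)$ and use a table. The table is small because the outer regions of a piece are unions of the at most $LB$ siblings of that piece and of its ancestors.

Each rank multiplies the time by $(\log n)^{O(1)}$. A piece $R$ and the $O(B\log n)$ outer regions of its children take $\tilde O(B\,\xi(R)^2)$ space, so (1) gives the bound. Finally, $P(s,t)$ is a path from a portal in the region of rank $2L+1$ associated with $R_0(s)$. □

We shall also need to know on which side of a closed walk a node lies. Choose a representative triangle in each piece. For each piece $S$ below the top level, fix a simple path $\delta_S$ of adjacent triangles inside the parent of $S$, joining their two representatives.

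For a walk $Z$, ignoring directions, let $\omega(Z,v)\in\mathbb Z_2$ be the parity of the total number of crossings of $Z$ with $\delta_{R_0(v)},\dots,\delta_{R_{L-1}(v)}$. Together these paths lead from $R_0(v)$ to one fixed triangle. The function $\omega$ is additive in $Z$, and the Jordan curve theorem gives the following.

**Observation 3:** Let $Z$ be a closed walk. Then $\omega(Z,\cdot)$ is constant along every path that has no node on $Z$. If the edges used an odd number of times by $Z$ form a simple cycle, then $\omega(Z,v)$ tells on which side of it $R_0(v)$ lies.

**Lemma 3:** Let $Q$ be a path $P(s,t)$, or a path $P^R(x,t)$ with $R$ a piece and $x\in X(R)$. With $\tilde O(B^2n)$ space, $\omega(Q,v)$ can be computed fast for any $v$. So can the first and the last node of $P(s,t)$ in any given piece.

*Proof:* For $P(s,t)$, let $R$ be the top piece, so that $P^R=P$. The recursion of Lemma 2 cuts $Q$ into $O(L)$ paths $P^R(a,b)$, each with $a,b\in X(R')$ for some piece $R'$ equal to or descending from $R$. It suffices to treat one such path.

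Call a piece *visible* from $R'$ if it is a child of $R'$ or of an ancestor of $R'$. At most $LB$ pieces are visible. For every $R,R',a,b$ and every visible $S$, store the first and last nodes of $P^R(a,b)$ in $S$, and its crossing parity with $\delta_S$. By (1), this takes $\tilde O(B^2n)$ space.

Suppose that $S$ is not visible, and let $S'$ be its lowest visible ancestor. Then $S'$ is a child of $R'$ or shares no triangle with $R'$, so $a$ and $b$ are not inner to $S'$. Both $S$ and $\delta_S$ lie within $S'$.

If the path misses $S'$, there is nothing to compute. If $S'$ shares no triangle with $R$, the crossing parity is zero, and this case cannot occur when $R$ is the top piece. Otherwise replace $a,b$ by the first and last nodes of the path in $S'$, which belong to $\partial S'$, and continue with $R'=S'$. This ends within $L$ steps. □

We also store the paths $\delta_S$ explicitly, in $\tilde O(Bn)$ space, so that $\omega$ can be computed for a single edge.

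### 3.3 The new algorithm

**Definition 1:** A node is an *$f$-portal* if it belongs to $X(R_i(f))$ for some $i$.

#### 3.3.1 Queries between portals

We begin with detours that bypass the whole stretch of a shortest path across a child piece.

**Lemma 4:** Let $R$ be a piece. Let $S$ be a child of $R$, or a single node of $R$ if $R$ has level 0. Let $u\in X(R)$ lie outside $S$. There is a structure of size $\tilde O(\xi(R))$ with the following property.

Suppose that $t\notin S$, that $t\in X(R)$ or $t\notin R$, and that $f\in S$ lies on $P(u,t)$. Let $a,b$ be the first and last nodes of $P(u,t)$ in $S$. Then the structure gives fast an upper bound on $d_f(u,t)$, which is exact if $P_f(u,t)$ avoids $P(a,b)$.

*Proof:* For each $t\in X(R)$, store the length of a shortest path from $u$ to $t$ that avoids $P(a,b)$, if there is one. This does not depend on $f$. From now on, $t$ is inner to an outer region $D$ of $R$.

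*Construction.* Let the *skeleton* be the tree formed by the paths $P(u,x)$, $x\in X(R)$. Its *key nodes* are the portals and the branching nodes. There are $O(\xi(R))$ of them, and we store the tree they induce. Since $u,t\notin S$, both $a$ and $b$ are key nodes, so $f$ is in the skeleton.

Consider each skeleton node in $S$ that has no proper ancestor in $S$. Partition its subtree into *heavy paths*, by continuing from every node to the child with the most key descendants. A path from $u$ in the skeleton meets $O(\log n)$ heavy paths.

For a heavy path $H$ and a descendant $x\in\partial R$ of its top node, let $h(x)$ be the last node of $P(u,x)$ on $H$. This is a key node. For a canonical interval $I$ of the key nodes of $H$, let $p_I$ be its highest node, and let $H_I$ be the portion of $H$ strictly above $p_I$. We store four kinds of rows, each restricted to each outer region of $R$.

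- (a) For each canonical interval of $\partial R$ in preorder: its nodes $x$, with weights $d(u,x)$.
- (b) For each $H$ and each key node $g$ of $H$: the sites $x\ne g$ with $h(x)=g$, with weights $d_g(u,x)$.
- (c) For each $H$ and $I$: the sites with $h(x)\in I$, weighted by their distances from $u$ in $G-H_I$.
- (d) For each $H$ and $I$: the same sites, with weights $d(p_I,x)$.

A *link* of $H$ is a key node or a maximal run of non-key nodes. For each link $e$, decompose the key nodes of $H$ strictly below $e$ into canonical intervals $I$. For each of them, store the distance from $u$ to $p_I$ in $G-e$.

Each site occurs in $O(\log^3n)$ rows, and each link stores $O(\log n)$ values. The size is as claimed.

*Query.* Find $b$ by Lemma 3. An ancestor search from $b$ gives the heavy path $H$ and the link $e$ that contain $f$. Evaluate at $t$ the following rows on $D$:

- the $O(\log n)$ rows (a) covering the nodes of $\partial R$ that do not descend from $f$;
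- row (b) for $g=f$, if $f$ is a key node;
- rows (c) and (d) for the intervals $I$ stored with $e$, adding to (d) the stored distance from $u$ to $p_I$.

Each weight, with this addition, is the length of a walk that avoids $f$. A final path $P^D(x,t)$ that pays no penalty also avoids $f$, and one that pays a penalty is longer than any simple path. So the minimum is an upper bound.

*Exactness.* Suppose that $Q=P_f(u,t)$ avoids $P(a,b)$. This path contains $e$, and also the portion of $H$ from its top to $f$. Let $x$ be the last node of $Q$ in $R$. Then $x\in\partial D$, and $Q[x,t]$ is a path in $D$ without penalty. It remains to find a row that charges at most the length of $Q[u,x]$ for $x$.

If $x$ does not descend from $f$, a row (a) does so. If $h(x)=f$, row (b) does so. Otherwise $h(x)$ lies in one of the intervals $I$ stored with $e$. If $Q[u,x]$ avoids $H_I$, row (c) does so.

In the remaining case, $Q[u,x]$ contains a node $z$ of $H_I$, which must be strictly below $f$. By Observation 1, $Q[z,x]=P(z,x)$, and this path passes through $p_I$. Since $Q[u,p_I]$ avoids $e$, row (d) does so. □

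**Lemma 5:** With $\tilde O(B^2n)$ space, $P_f(s,t)$ is accessible whenever $s$ and $t$ are $f$-portals.

*Proof:* Build the structure of Lemma 4 for all $R,S,u$. By (1), the space is as stated.

*Length.* We may assume that $f$ lies on $P(s,t)$, which is checked by comparing $d(s,f)+d(f,t)$ with $d(s,t)$. Put $R_i=R_i(f)$ and $R_{-1}=\{f\}$. Let $a_i,b_i$ be the first and last nodes of $P(s,t)$ in $R_i$.

An $f$-portal that lies in $R_i$ but not in $R_{i-1}$ belongs to $X(R_i)$. Indeed, it is a portal of some $R_j$ with $j\ge i$. If $j>i$, it lies in two pieces of level $j-1$, and hence in $\partial R_i$.

Let $i\ge0$ be least such that $Q=P_f(s,t)$ contains $a_i$ or $b_i$. It exists because $a_L=s$. By Observation 2, $Q$ avoids $P(a_{i-1},b_{i-1})$, and therefore $s,t\notin R_{i-1}$.

By symmetry, suppose that $Q$ contains $u=a_i$. Then $u\notin R_{i-1}$. Also $u\in X(R_i)$, because $u=s$ or $u\in\partial R_i$. Finally, $t\in X(R_i)$ or $t\notin R_i$. So Lemma 4, with $R=R_i$ and $S=R_{i-1}$, returns $d_f(u,t)$ exactly, and $d_f(s,t)=d(s,u)+d_f(u,t)$.

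We try every $i$ and both directions for which the hypotheses of Lemma 4 hold, and take the minimum. By uniqueness, any minimizing candidate represents $Q$.

*Access.* Each distance stored in Lemma 4 for a path $\gamma$ from $u$ receives $O(1)$ more words. If $\gamma$ has intermediate nodes in $X(R)$, we store the median one and its position. Otherwise we store a child or outer region $D'$ of $R$ that contains $\gamma$.

Up to reversal, the minimizing candidate consists of $P(s,u)$, one such path $\gamma$, possibly a path $P(p_I,x)$, and possibly a path $P^D(x,t)$. Let $v$ be the first node of $Q$ in $X(R)$ at or after the end of $\gamma$. It is that end, or it is found by an ancestor search from $x$. Outside $Q[u,v]$, Lemma 2 gives access to $Q$.

Suppose that $\gamma$ has no intermediate portal. Then $Q[u,v]$ lies in $D'$ and has no intermediate node in $\partial D'$. Since $u\notin S$, we have $D'\ne S$, so $f$ is not inner to $D'$. Hence $P^{D'}(u,v)$ avoids $f$ and equals $Q[u,v]$, and Lemma 2 applies again.

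Otherwise let $z$ be the stored median. The desired arc lies in $P_f(u,z)$ or in $P_f(z,v)$. Both join $f$-portals, so we repeat the procedure on the appropriate one. For each $j$, count the intermediate nodes of the current subpath that belong to $X(R_j)$. A repetition at least halves one positive count and increases none. So there are $O(L\log n)$ repetitions. □

#### 3.3.2 Exits and sides

For a node $u$, let $R(u)$ be the lowest piece to which $u$ is inner, and let $\lambda(u)\le L$ be its level. Then $u\in X(R(u))$. If $f$ is inner to $R(u)$, that piece is one of the $R_i(f)$, and $u$ is an $f$-portal.

**Definition 2:** The *exit* of a path starting at $u$ is its first node in $\partial R(u)$, if it has one.

An exit $y$ satisfies $\lambda(y)>\lambda(u)$. Let $R=R(u)$, and suppose that $f$ is not inner to $R$. A path from $u$ then cannot meet $f$ before its exit. So $P_f(u,t)=P^R(u,t)$ if this path has no exit, and otherwise, with $y$ its exit,

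$$P_f(u,t)=P^R(u,y)\text{ followed by }P_f(y,t).\tag{2}$$

Apply this repeatedly, at either end, as long as that end is not an $f$-portal. Every replacement path is thereby written as a concatenation of $O(L)$ paths that are accessible by Lemmas 2 and 5. We call this list a *description* of the path. It takes $O(L)$ words. To *answer* a query is to return a description.

The next lemma extends Lemma 3 to a stored replacement path, at the price of one query.

**Lemma 6:** One can store $O(L)$ words for a path $W=P_g(y,z)$ so that, for any node $t$, $\omega(W,t)$ can be computed fast from the answer to the query $(y,t,g)$. No query is needed if $t=g$.

*Proof:* By Lemma 3, we may assume that $g$ lies on $P(y,z)$. Let the detour of $W$ run from $a$ to $b$. Together with $P(a,b)$ it forms a simple cycle $\Gamma$, and

$$\omega(W,t)=\omega(P(y,z),t)+\omega(\Gamma,t).$$

Store a description of $W$, the positions of $a$ and $b$, the value of $\omega(\Gamma,\cdot)$ on each side of $\Gamma$, and the side of $y$ if $y\ne a$. We must find the side of $R_0(t)$.

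For $v\ne g$, put $\eta(v)=d_g(y,v)-d(y,v)$. By the triangle inequality, $\eta$ does not decrease along any path $P_g(y,\cdot)$. Define

$$Q=\begin{cases}P_g(y,t)&\text{if }t\ne g\text{ and }\eta(t)\le\eta(b),\\ P(y,t)&\text{otherwise.}\end{cases}$$

We claim that $Q$ meets $W[y,b]\cup P(y,b)$ only in an initial segment.

In the first case, $Q$ meets $W[y,b]$ in a common prefix, and likewise the portion of $P(y,b)$ before $g$. Suppose it contains a node $p$ of $P(y,b)$ strictly between $g$ and $b$. Then $Q[y,p]$ followed by $P(p,b)$ avoids $g$ and has length

$$d(y,b)+\eta(p)\le d(y,b)+\eta(t)\le d_g(y,b).$$

It must therefore be $W[y,b]$. But that path does not contain $p$.

In the second case, $Q$ meets $P(y,b)$ in a common prefix. Suppose it contains an intermediate node $p$ of the detour. Then $Q[p,t]$ avoids $g$, since otherwise $p$ would lie on $P(y,g)$. So $t\ne g$ and $\eta(t)\le\eta(p)\le\eta(b)$, contrary to the choice of $Q$. This proves the claim.

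Two binary searches, comparing $Q$ with $W[y,b]$ and with $P(y,b)$, find the end of the initial segment. If it is not on $\Gamma$, then $Q$ avoids $\Gamma$, and $t$ is on the side of $y$. Otherwise the side is read from the cyclic order at that node. We use the next arc of $Q$, or the triangle $R_0(t)$ if $Q$ ends there. □

#### 3.3.3 Finding the exit

It remains to find the exit in (2) without trying all of $\partial R$. The obstacle is that the shortest paths to $t$ from all the boundary nodes may pass through $f$. They then say little about which exit becomes best when $f$ fails.

**Lemma 7:** For each node $u$, with $R=R(u)$, there is a structure of size $\tilde O(|\partial R|)$ with the following property. Given a node $f$ that is not inner to $R$ and a node $t\ne f$, it lists $O(\log^2n)$ nodes of $\partial R$, including the exit of $P_f(u,t)$ if there is one. Its work is fast, apart from $O(\log^2n)$ queries of the form $(y,t,g)$ with $y\in\partial R$.

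*Proof:* Write $Q=P_f(u,t)$, and let $y^*$ be its exit.

*Fences.* A *fence* is a closed walk, ignoring directions, made of $O(1)$ paths. Each of them is an edge, a shortest path of $G$, or a path $P_g(u,z)$ with $g$ not inner to $R$. To *test* a fence $Z$ is to compute $\omega(Z,t)$. By (2) and Lemmas 3 and 6, a fence can be stored in $O(L)$ words and tested fast after $O(1)$ queries of the permitted form.

*Search trees.* Let $U$ be a spanning tree rooted at $u$, and let $Y\subseteq\partial R$. Take a fundamental cycle that is balanced for $Y$. Let $Z$ be the closed walk formed by its non-tree edge and the two tree paths from $u$ to the ends of that edge. In each use below, $Z$ is a fence.

Store $Z$ and the exits of the two tree paths. Divide the nodes of $Y$ that are not on $Z$ according to $\omega(Z,\cdot)$, and recurse on both classes. This *search tree* has $O(|Y|)$ records and depth $O(\log n)$. It is used as follows.

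> (∗) Suppose that $y^*\in Y$, and that $Q$ meets each of the two tree paths in a common prefix. Then $y^*$ is one of the two stored exits, or it belongs to the class given by $\omega(Z,t)$.

Indeed, if $Q[y^*,t]$ meets one of the tree paths, then $y^*$ lies in the common prefix and is the exit of that path. Otherwise Observation 3 applies to $Q[y^*,t]$.

*The main search.* Build the search tree for $Y=\partial R$ and the shortest path tree $T$ rooted at $u$. Descend it, listing the stored exits. As long as $f$ is on neither tree path, Observation 1 shows that (∗) applies.

The descent stops early if $f$ lies on one of the tree paths, say $P$. Let $Y$ be the current class. For each such pair $(Y,P)$ we build a further structure, of size $\tilde O(|Y|)$, that finishes the search.

Let $x_0$ be the exit of $P$, which has already been listed, and let $E$ be the suffix of $P$ starting at $x_0$. Since $f$ is not inner, it lies on $E$. Order $E$ from $x_0$ onwards.

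Let $\mathcal F$ be the family of paths $P_g(u,z)$, each with its failure $g$, such that $g\in E$ is not inner to $R$ and the exit belongs to $Y\setminus\{x_0\}$. We may assume that $Q\in\mathcal F$. Every member satisfies the following:

$$P_g(u,z)\text{ contains no node of }E\text{ at or before }g.\tag{3}$$

Otherwise its prefix up to that node would be a prefix of $P$, and its exit would be $x_0$.

For $y\in Y\setminus\{x_0\}$, let $\tau(y)$ be the earliest node of $E$ that lies on a member of $\mathcal F$ with exit $y$. If there is none, place $\tau(y)$ after all of $E$. Sort the nodes $y$ by $\tau(y)$.

The failure $f$ divides this list into $O(\log n)$ canonical intervals. In each of them, either $\tau(y)>f$ throughout or $\tau(y)\le f$ throughout. For every canonical interval $I$ we prepare both cases. Each will take $\tilde O(|I|)$ space and $O(\log n)$ tests, and will list $O(\log n)$ nodes.

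*Case 1: $\tau(y)>f$ for all $y\in I$.* Consider the members of $\mathcal F$ whose exit is in $I$ and whose failure precedes every $\tau(y)$, $y\in I$. By the definition of $\tau$, none of these paths contains the failure of another. By Observation 1, their union is a tree rooted at $u$.

Extend it to a spanning tree $U$ by giving every remaining node its parent in $T$. A path of $U$ from $u$ is a prefix of one of the chosen paths, followed by a shortest path of $G$. So the search tree for $U$ and $I$ consists of fences, and we store it.

If $y^*\in I$, then $Q$ is one of the chosen paths, and hence a path of $U$. Therefore (∗) applies at every step of the descent.

*Case 2: $\tau(y)\le f$ for all $y\in I$.* Let $E^*$ be the prefix of $E$ ending at the latest $\tau(y)$, $y\in I$. By (3), $Q$ avoids $E^*$.

For each $y\in I$, choose a member of $\mathcal F$ that has exit $y$ and passes through $\tau(y)$. By (3), its failure $g_y$ lies in $E^*$. Let $W_y$ be its prefix ending at its first node in $E^*$.

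If $W_y$ ends at or before $y$, then $P^R(u,y)$ meets $E^*$. By (2), $y$ cannot be the exit of $Q$, and we discard it during the preprocessing. For the remaining $y$, let $W_y^-$ be $W_y$ without its last node. Let $P^-$ be the portion of $P$ strictly before $x_0$.

The paths $W_y^-$ and $P^-$ avoid $E^*$, and so they avoid all the failures $g_y$. By Observation 1, they form a tree rooted at $u$. Their exits are distinct, and $P^-$ has none. So two of them share only inner nodes of $R$. In particular:

$$f\text{ lies on at most one of the paths }W_y^-.\tag{4}$$

Contract $E^*$ to a single node. The last arcs of the paths $W_y$, and the arc of $P$ entering $x_0$, now join the tree to that node. Order these arcs by walking around the tree in the plane, starting from the arc of $P$. This orders the remaining nodes of $I$.

Let $Z_y$ be the fence formed by $W_y$ and the prefix of $P$ with the same end. After the contraction, its cycle consists of two of the ordered arcs and the tree path between them. It separates the arcs that precede the arc of $y$ from those that follow it. For $y'\ne y$, the portion of $W_{y'}^-$ from $y'$ onwards avoids $Z_y$. Hence $\omega(Z_y,y')$ takes one value for all $y'$ before $y$, and the other value for all $y'$ after $y$. Store the order, the fences and these values.

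Now suppose that $y^*\in I$, that $y\ne y^*$, and that $f$ is not on $W_y^-$. We claim that $Q[y^*,t]$ avoids $Z_y$. It avoids $E^*$, which contains $g_y$. If it met $W_y^-$ or $P^-$, Observation 1 would make the two prefixes up to that node coincide. Then $y^*$ would be the exit of $W_y^-$ or of $P^-$, which is false. So $\omega(Z_y,t)=\omega(Z_y,y^*)$, and testing $Z_y$ tells whether $y^*$ comes before or after $y$.

By (4), at most one fence can give a wrong answer. Perform a binary search in which each step lists the three middle nodes of the current range, tests their three fences, and follows the majority. When at most three nodes remain, list them all. If $y^*\in I$, it is listed.

Each node of $\partial R$ belongs to $O(\log n)$ classes $Y$ of the main search, and within each to $O(\log n)$ canonical intervals. This gives the size. A search follows one branch of the main tree and then treats $O(\log n)$ intervals, which gives the other bounds. □

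#### 3.3.4 The complexity of the algorithm

**Theorem 1:** Let $G$ be a planar directed graph with $n$ nodes, real arc costs and no negative cycle, and let $1\le L\le\log_2n$ be an integer. In expected polynomial time one can build a structure of size $n^{1+O(1/L)}(\log n)^{O(1)}$ with the following property.

Given nodes $s,t$ and one failed arc, or one failed node other than $s,t$, it returns the exact cost of a shortest path from $s$ to $t$ that avoids the failure, or reports that there is none. It also returns the arc in any specified position of that path. Queries are deterministic and take $(\log n)^{O(L)}$ time in the worst case.

*Proof:* We store the structures of Lemmas 2, 3 and 5, and that of Lemma 7 for every node. At most $\xi(R)$ nodes $u$ have $R(u)=R$, so by (1) the latter take $\tilde O(Bn)$ space. The total is $\tilde O(B^2n)$. Everything is constructed in polynomial time from polynomially many shortest paths.

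Consider a query $(s,t,f)$ with $s\ne t$. If both ends are $f$-portals, use Lemma 5. Otherwise, reversing the graph if necessary, suppose that $s$ is not an $f$-portal. Then $f$ is not inner to $R=R(s)$. Obtain the list of Lemma 7, and return the shortest of the following candidates, with lengths measured without penalties:

- $P^R(s,t)$, if $t$ is inner to $R$ and this path has no node in $\partial R$;
- $P^R(s,y)$ followed by $P_f(y,t)$, for each listed $y\ne f$ such that $y$ is the only node of $P^R(s,y)$ in $\partial R$.

The penalties show whether these conditions hold, and $P_f(y,t)$ is found recursively. Every candidate avoids $f$. By (2) and Lemma 7, one of them is $P_f(s,t)$, and we obtain its description.

There are $O(\log^2n)$ recursive queries, including those made by Lemma 7. Each has the form $(y,t,g)$ with $\lambda(y)>\lambda(s)$. The failure may change, but the sum of the values of $\lambda$ at the two ends increases. This sum is at most $2L$, which bounds the depth of the recursion. Reading stored descriptions causes no further queries. The total time is therefore $(\log n)^{O(L)}$.

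Finally, we undo the reduction of the costs. If the path uses an added arc, we report that no path exists. □

Taking $L=\Theta(1/\varepsilon)$ and $L=\lceil\sqrt{\log n/\log\log n}\,\rceil$ gives the last two lines of the table.

**Corollary 1:** For every fixed $\varepsilon>0$, the queries of Theorem 1 can be answered in $(\log n)^{O(1/\varepsilon)}$ time with $O(n^{1+\varepsilon})$ space. They can also be answered in $2^{O(\sqrt{\log n\log\log n})}$ time with $n\,2^{O(\sqrt{\log n\log\log n})}$ space.

We now return to the reoptimization of a tree.

**Theorem 2:** Preprocess $G$ as in Theorem 1. Let $r$ be any root, and give new real costs, creating no negative cycle, to a set $K$ of $k\ge1$ arcs. Suppose that at most one cost increases, or that $K$ contains the whole star of a node and all the increases lie in that star.

Then an implicit shortest path tree rooted at $r$ for the new costs can be built in $k^2(\log n)^{O(L)}+O(k^3)$ time. The label and the predecessor of any node in this tree are returned in $k(\log n)^{O(L)}$ time.

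*Proof:* Let $G_0$ be $G$, with its old costs, after deleting the increased arc or the star. If no cost increases, delete any one arc of $K$. Theorem 1 gives the shortest paths of $G_0$.

Add the arcs of $K$, with their new costs, to $G_0$. Any old copy of an arc of $K$ that remains in $G_0$ costs at least as much as its new copy. So the resulting graph has exactly the new distances.

Compare paths first by cost and then by number of arcs. Let $N_K$ consist of $r$ and the ends of the arcs of $K$. Form a graph on $N_K$ whose arcs are those of $K$ and the $O(k^2)$ shortest paths of $G_0$ between nodes of $N_K$. The Bellman–Ford algorithm computes the new labels $\ell(v)$ on $N_K$ in $O(k^3)$ time.

For any other node $t$, splitting a shortest path at its last node in $N_K$ gives

$$\ell(t)=\min_{v\in N_K}\{\ell(v)+d_{G_0}(v,t)\},$$

which takes $O(k)$ queries. For every reachable node other than $r$, return the tail of the last arc of the minimizing path as its predecessor. That node has an optimal path with exactly one arc fewer. The predecessors therefore contain no cycle, and they form a shortest path tree. □

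## 4 Conclusions

On a preprocessed planar network, a change of origin together with one arbitrary cost change can be handled in subpolynomial time and almost-linear space. The same holds for new costs on a star of subpolynomial degree, together with a subpolynomial number of decreases elsewhere. This covers the situations of Gallo and of Fujishige, with increases as well as decreases, and all the answers are exact.

The results stop short of the full generality of [19]. Changes are measured against the preprocessed costs, and the increases must lie in one star. Congestion along a ring or a highway is covered only if its arcs are known in advance: one preprocesses with their highest costs and counts them among the decreases. The proof of Lemma 4 relies on a single failure, and we do not know whether the same bounds hold for two unrelated failures.

The preprocessing is also far from linear, since Lemma 7 is defined through large families of replacement paths. Whether the structure can be built in almost-linear time remains open.
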